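\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{The causal content of a Hawkes fit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine what a nonparametric Hawkes fit says about the causal effect of an event when no model is assumed. The data may come from any stationary multivariate point process with square-integrable intensity. Nonlinear dynamics, hidden covariates and hidden feedback are allowed. The true response to an event is always the fitted Hawkes response composed with a contraction. Our main theorem is the converse. For every fit, we construct point processes that reproduce the fit in the limit and whose complete laws leave all of these responses possible. So the bound cannot be improved in general by statistics of any order. Both directions remain true if the system is known to react with a delay. Identification of the causal effect then reduces to Krein's extension problem for positive definite functions. This gives a criterion for point identification and, in the univariate case, sharp bounds from a quadratic inequality. The converse rests on an exact randomization that turns Gaussian variables into mixed Poisson bin counts with arbitrarily little added noise.

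\smallskip\noindent
Keywords: Hawkes process; causal effect; hidden confounding; partial identification; bin counts; positive definite extension
\end{abstract}

\section{Introduction}
In this paper, we describe the set of all causal effects that are compatible with a fitted Hawkes excitement function; see Definition~\ref{def:set} for the set and Theorem~\ref{thm:main} for the main result. By causal effect we mean the activity that is lost if an event is suppressed. This is how Hawkes fits are usually read: the branching coefficient is reported as the share of events that are caused by other events.

The model goes back to Hawkes (1971). Kirchner (2017) estimates its excitement function by a least-squares autoregression on bin counts; Bacry and Muzy (2016) solve the corresponding integral equation. Kirchner also points out the limits of the method. It uses only second-order properties, and it reports hidden covariates as excitement. Outside the model, it estimates a best linear filter, whose relation to true excitement he leaves open. Whether financial markets are nearly critical (Hardiman et al., 2013) or only appear so (Filimonov and Sornette, 2015) depends on this relation.

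Our answer has three parts. First, the causal bias of the filter is given by an exact formula in terms of the autocovariance of its error. Second, the compatible responses form an explicit convex set, and this set is sharp even for an analyst who knows the whole law of the data. Third, a reaction delay makes an initial piece of the bias observable, and the remaining freedom is that of extending a positive definite function. An arbitrarily short delay can be enough to identify the whole response.

Section~2 introduces the processes, their causal response and the limit of the estimator. Section~3 states the main results and compares them with other approaches. Section~4 works out the consequences of a delay, with an example. Section~5 concludes. The proofs are collected in Appendix~A.

\section{Event systems and linear filters}
In this section, we define the two objects to be compared: the true response to an event and the function that the estimator measures.

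\subsection{Event systems}
\begin{definition}
An \emph{event system} consists of a filtration $(\cG_t)_{t\in\R}$ and an adapted $d$-variate point process $N$ without simultaneous points, with predictable $(\cG_t)$-intensity $\lambda$. We require that $(N,\lambda)$ is stationary, that $\E|\lambda(0)|^2<\infty$, and that $\Lambda:=\E\lambda(0)$ has positive entries. The system has \emph{delay} $\tau\ge0$ if $\lambda(t)$ is $\cG_{t-\tau}$-measurable for all $t$.
\end{definition}

The filtration describes the state of the world. Only $N$ is observed. Delay $0$ is no restriction. The entire path of an exogenous covariate may be included in every $\cG_t$, so a positive delay only limits the speed of reaction to events. As a measurable stationary process, $\lambda$ is mean-square continuous.

A \emph{test function} is a compactly supported $f\in L^2(\R;\R^d)$. We write $D:=\diag(\Lambda)$, $\|f\|_D^2:=\int f^\top Df$, and
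$$
N(f):=\int f(u)^\top\big(N(du)-\Lambda\,du\big),\qquad M(f):=N(f)-\int f^\top(\lambda-\Lambda).
$$
The martingale property gives
\begin{equation}\label{white}
\E M(f)^2=\|f\|_D^2,\qquad \E[\lambda(t)M(f)]=0\ \text{ if $f=0$ on }(-\infty,t].
\end{equation}
In particular, $M$ extends to all of $L^2(\R;\R^d)$.

A \emph{kernel} is a locally square-integrable function $A:[0,\infty)\to\R^{d\times d}$. Its Laplace transform is denoted by $\tilde A$. With $\delta$ the unit of convolution, $\delta+A$ always has a convolution inverse of the same form. We set
$$
(A^\dagger f)(u):=\int_0^\infty A(t)^\top f(u+t)\,dt,\qquad \delta^\dagger f:=f,
$$
so that $(A*B)^\dagger=B^\dagger A^\dagger$.

\subsection{The response}
\begin{definition}
The \emph{response} of an event system is the kernel $R\in L^2$ with
\begin{equation}\label{response}
\E[\lambda(t)M(f)]=\int_{-\infty}^tR(t-u)Df(u)\,du,\qquad t\in\R,\ f\in L^2.
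\end{equation}
\end{definition}
It exists and is unique by \eqref{white} and the Riesz representation theorem. Under delay $\tau$, it vanishes on $(0,\tau)$.

The response is the result of an intervention, in the change-of-measure sense of R{\o}ysland (2011). Take a test function $f$ with entries in $[0,1]$. Suppress an event of type $j$ at time $u$ with probability $\varepsilon f_j(u)$, before it has any effect. For bounded $\lambda$, the perturbed law has the density
$$
\exp\Big(\varepsilon\int f^\top\lambda\Big)\prod_j\prod_{u\in N_j}\big(1-\varepsilon f_j(u)\big)=1-\varepsilon M(f)+o(\varepsilon)\quad\text{in }L^2;
$$
see Br\'emaud (1981, Chapter VI). So $\E\lambda(t)$ falls, to first order, by $\varepsilon$ times \eqref{response}. For unbounded $\lambda$, one intervenes only while $|\lambda|\le L$ and then lets $L\to\infty$. Hence $R_{ij}(t)$ is the intensity of type $i$ that is lost at lag $t$ per suppressed event of type $j$, counting all indirect effects. A Cox process with exogenous intensity has $R=0$. A linear Hawkes process with excitement function $H$ has $R=\sum_{n\ge1}H^{*n}$.

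By \eqref{response}, we can write $\lambda(t)=\Lambda+\int_{-\infty}^t R(t-u)M(du)+\zeta(t)$, where $\zeta$ is uncorrelated with $M$. Then $N(f)=M((\delta+R)^\dagger f)+\int f^\top\zeta$, and therefore
\begin{equation}\label{fri}
\|(\delta+R)^\dagger f\|_D^2\le\Var N(f)\quad\text{for all test functions }f.
\end{equation}
Furthermore, $\Var N(f)=\|f\|_D^2+\iint f(t)^\top c(t-u)f(u)\,du\,dt$. Here the \emph{covariance density} is $c(t)=R(t)D+\Cov(\lambda(t),\lambda(0))$ for $t>0$, and $c(-t)=c(t)^\top$.

\subsection{The limit of the estimator}
For a support $s>0$, let $\lambda_s(t)$ be the orthogonal projection of $\lambda(t)$ on the closed span of the constants and the $N(f)$ with $f$ supported in $(t-s,t)$. We also allow $s=\infty$.

Kirchner's estimator counts the events of $(0,T]$ in bins of size $\Delta=s/p$. It regresses each count vector on its $p$ predecessors and a constant, and divides the coefficients by $\Delta$. We read the $p$ coefficient matrices as a step function $\hat H^{(\Delta,s)}$ on $(0,s)$.

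\begin{proposition}\label{prop:limit}
For $s<\infty$, we have $\lambda_s(t)=\Lambda+\int_{t-s}^{t}H_s(t-u)(N(du)-\Lambda\,du)$, where $H_s$ is the unique solution in $L^2(0,s)$ of
\begin{equation}\label{wh}
H_s(t)D+\int_0^sH_s(u)c(t-u)\,du=c(t),\qquad 0<t<s.
\end{equation}
If $N$ is ergodic, then $\lim_{p\to\infty}\lim_{T\to\infty}\hat H^{(\Delta,s)}=H_s$ in $L^2(0,s)$, almost surely.
\end{proposition}
\begin{proof}
See Appendix~\ref{pf:limit}.
\end{proof}

\section{The identified set}
In this section, we first compute the causal bias of the filter. Then we state the main theorem and explain the idea behind it.

\subsection{The bias formula}
The process $e:=\lambda-\lambda_\infty$ contains everything that the linear filter misses, whether through nonlinearity or through hidden variables. Put
$$
B(t):=\E[e(t)e(0)^\top]D^{-1},\qquad t\ge0.
$$

\begin{theorem}\label{thm:bias}
For every event system, there is a kernel $H$ such that $H_s-H\to0$ in $L^\infty_{\rm loc}$ as $s\to\infty$. The kernel $\Psi:=\sum_{n\ge1}H^{*n}$ belongs to $L^2$, the function $B$ is continuous, and
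\begin{equation}\label{bias}
(\delta-H)*(\delta+R)=\delta-B,\qquad\text{that is,}\qquad \Psi-R=B+\Psi*B.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{pf:bias}.
\end{proof}

We call $H$ the \emph{filter} and $\Psi$ the \emph{fitted response}. Both depend only on $(\Lambda,c)$. Letting $t\downarrow0$ in \eqref{bias}, and using the Cauchy--Schwarz inequality, we find
\begin{equation}\label{intercept}
a_i:=(H_{ii}-R_{ii})(0+)=\frac{\E e_i(0)^2}{\Lambda_i}\ge0,\qquad |B_{ij}(t)|\le\sqrt{a_ia_j\Lambda_i/\Lambda_j}.
\end{equation}
Under any positive delay, $a_i=H_{ii}(0+)$ can be read off the filter.

\subsection{The main theorem}
\begin{definition}\label{def:set}
For a kernel $A$, we call $\delta-A$ \emph{contractive} if $\|f-A^\dagger f\|_D\le\|f\|_D$ for all test functions $f$. Given $H$, $\Lambda$ and $\tau\ge0$, let
$$
\cR_\tau:=\big\{R\in L^2:\ R=0\text{ on }(0,\tau),\ (\delta-H)*(\delta+R)\text{ is contractive}\big\}.
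$$
The \emph{identified set} $\cI_\tau(N)$ consists of the responses of all event systems with delay $\tau$ whose point process has the same law as $N$.
\end{definition}

The convex set $\cR_\tau$ is computed from the fit. It does not change if $\Lambda$ is multiplied by a scalar. The set $\cI_\tau(N)$ is what remains possible after all information in the data has been used.

\begin{theorem}\label{thm:main}
Let $N$ come from an event system with mean intensity $\Lambda$ and filter $H$, and let $\tau\ge0$.
\begin{itemize}
\item[(a)] We have $\cI_\tau(N)\subset\cR_\tau$.
\item[(b)] Suppose that $\cR_\tau\neq\emptyset$. There are stationary point processes $N_n$ and scalars $\rho_n\to\infty$ with the following properties.
\begin{itemize}
\item[(i)] Their mean intensities satisfy $\Lambda_n/\rho_n\to\Lambda$. For every $s<\infty$, their filters with support $s$ converge to $H_s$ in $L^2(0,s)$.
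\item[(ii)] Every $R\in\cR_\tau$ is the $L^2$-limit of a sequence $R_n\in\cI_\tau(N_n)$.
\item[(iii)] Every weak $L^2$-limit of a subsequence of elements $R_n\in\cI_\tau(N_n)$ lies in $\cR_\tau$.
\end{itemize}
If the spectral measure of $N$ has no atoms, then the $N_n$ are ergodic.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{pf:main}.
\end{proof}

The sequence $N_n$ does not depend on $R$. Any two members of $\cR_\tau$ are thus approximated by two systems that have exactly the delay $\tau$ and exactly the same observable law. No amount of data separates these systems. Note that this is sharpness in the worst case over laws, reached at high intensities. For a particular law, the inclusion in (a) may be strict.

\subsection{Intuition of the converse}
For Gaussian time series, the converse would be easy. The gap in \eqref{fri} can be filled with an independent Gaussian input, and equal covariances then imply equal laws. For point processes, different mechanisms typically leave different traces in the higher moments.

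We remove these traces by generating the bin counts from one Gaussian sequence through one fixed randomization. The difficulty is the delay. A delayed system cannot react within a short bin, so each count must be conditionally mixed Poisson. Drawing a Poisson count around the Gaussian value would achieve this, but it would add as much noise as the innovation contains. The next lemma avoids this loss. We write $\varphi$ for the standard normal density and $\pi_m(x):=e^{-m}m^x/x!$.

\begin{lemma}\label{lem:kernel}
Let $\varepsilon>0$ and $v\ge1$. For all sufficiently large $\nu$, there are Markov kernels $P$ from $\R$ to $\mathbb N_0$ and $Q$ from $\R$ to $(0,\infty)$ such that each $Q(\mu,\cdot)$ has a positive density and
\begin{equation}\label{exact}
\int\varphi(y-\mu)P(y,\{x\})\,dy=\int\pi_m(x)\,Q(\mu,dm)\qquad\text{for all }\mu\in\R,\ x\in\mathbb N_0.
\end{equation}
Moreover, if $\mu\sim\mathcal N(0,v-1)$, $y\mid\mu\sim\mathcal N(\mu,1)$, $X\mid y\sim P(y,\cdot)$ and $m\mid\mu\sim Q(\mu,\cdot)$, then
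\begin{equation}\label{accurate}
\E(X-\nu-\sqrt\nu\,y)^2\le\varepsilon\nu,\qquad \E(m-\nu-\sqrt\nu\,\mu)^2\le\varepsilon\nu.
\end{equation}
\end{lemma}
\begin{proof}
We perturb $y$ by a signed measure with second moment close to $-1$. This measure becomes positive after Gaussian smoothing and also after Poisson sampling; see Appendix~\ref{pf:kernel}.
\end{proof}

\subsection{Alternative approaches}
\subsubsection*{Hawkes fits under misspecification}
The interpretation of the fit as a best linear predictor is developed in Bacry et al.\ (2016) and Aigner and Chavez-Demoulin (2022). Hawkes (1971) already gave a Cox process with the second-order properties of an exponential Hawkes process. The preprint arXiv:2612.26908 shows that this Hawkes process is even a Cox process in law. Kresin et al.\ (2026) construct reversible cluster processes with Hawkes spectra. These papers compare particular mechanisms.

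The closest work is Jung and Lee (2026). For a linear Hawkes process with an exogenous common signal of exponential covariance, their Theorem~1 factorizes the filter by Kalman filtering. Formula \eqref{bias} is the corresponding statement for all event systems. They also use third-order cumulants for local identification within their model. Theorem~\ref{thm:main}(b) shows that such gains cannot be guaranteed without a model. Jin and Huang (2025) obtain identification from assumptions on a latent network, and Jiang et al.\ (2023) from an instrument.

\subsubsection*{Sources of the tools}
Inequality \eqref{fri} is a fluctuation--response inequality; see Dechant (2025) for Markov dynamics and Zheng and Lu (2026) for the martingale approach to jump processes with memory. We do not claim it as new. For $R=0$, the identity in \eqref{intercept} is the filtering formula of Yovits and Jackson (1955), and our proof uses the innovations method of Kailath (1968). The product bound in \eqref{intercept} parallels the omitted-variable bounds of Chernozhukov et al.\ (2021). Lippi and Reichlin (1994) describe the ambiguity of impulse responses in time series by Blaschke matrices, which are isometric contractions. Approximate randomizations between Poisson and Gaussian experiments are classical (Brown et al., 2004), and Lou et al.\ (2024) start from signed kernels to build approximate reductions. We need the exact identity \eqref{exact}, since an approximation error could be detected in a long record.

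\section{Refinements}
Throughout this section, the system has a delay $\tau>0$. By \eqref{bias}, $H=B$ on $(0,\tau)$. So $H$ is continuous there, and this part of the fit is pure bias.

\subsection{Point identification}
We call a kernel $G$ \emph{positive definite} if its extension by $G(-t):=G(t)^\top$ is positive definite on $\R$. Define
$$
\Gamma_H:=\sum_{n\ge1}(H/2)^{*n}.
$$

\begin{corollary}\label{cor:krein}
The formula
\begin{equation}\label{param}
\delta+R=(\delta+\Psi)*(\delta-\Gamma)*(\delta+\Gamma)^{-1}
\end{equation}
defines a bijection between $\cR_\tau$ and the continuous kernels $\Gamma$ such that $\Gamma D$ is positive definite and $\Gamma=\Gamma_H$ on $[0,\tau)$. In particular, $\cR_\tau$ is a single point if and only if $\Gamma_HD$ has only one positive definite extension from $(-\tau,\tau)$ to $\R$.
\end{corollary}
\begin{proof}
See Appendix~\ref{pf:cor}.
\end{proof}

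This is the extension problem of Krein (1940). If it has one solution, the filter determines the response among all systems with delay $\tau$. If it has several, then Theorem~\ref{thm:main}(b) gives indistinguishable systems whose fits approach the given one and whose responses stay apart. The first case includes confounded systems:

\begin{corollary}\label{cor:smooth}
Let $d=1$ and $H,R\in L^1$. Suppose that the spectral measure $F_\zeta$ of $\zeta$ satisfies $\int e^{\alpha|\omega|}F_\zeta(d\omega)<\infty$ for some $\alpha>0$. Then $\cR_\tau=\{R\}$, however small $\tau$ is.
\end{corollary}
\begin{proof}
See Appendix~\ref{pf:cor}.
\end{proof}

The condition on $\zeta$ holds for a subcritical Hawkes process with a band-limited exogenous baseline of any strength. The analyst does not have to assume this smoothness, because the filter itself excludes every other response with delay $\tau$.

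\subsection{Sharp bounds}
Let $d=1$ and $z>0$. We bound the discounted effect $\tilde R(z)=\int_0^\infty e^{-zt}R(t)\,dt$. Put $e_z(t):=e^{-zt}1_{t\ge0}$ and
$$
\|g\|_*^2:=\sup_{f\in L^2(0,\tau)}\Big\{2\int_0^\tau fg-\int_0^\tau\!\!\int_0^\tau f(t)\Gamma_H(|t-u|)f(u)\,du\,dt\Big\}\in[0,\infty].
$$
This is the squared reproducing-kernel norm of $\Gamma_H$ on $(0,\tau)$.

\begin{corollary}\label{cor:bounds}
As $R$ ranges over $\cR_\tau$, the number $1+\tilde R(z)$ takes exactly the values
\begin{equation}\label{quad}
\big(1+\tilde\Psi(z)\big)\frac{1-w}{1+w},\qquad\text{where}\quad z\,\|\Gamma_H*e_z+we_z\|_*^2\le w.
\end{equation}
Every such $w$ lies in $[0,a/(2z)]$, where $a=H(0+)$.
\end{corollary}
\begin{proof}
See Appendix~\ref{pf:cor}.
\end{proof}

\subsubsection*{The branching coefficient}
Suppose that $R\ge0$, that $H\in L^1$, and that $K:=\int H<1$. Then $1+\tilde\Psi=1/(1-\tilde H)$ is positive on $(0,\infty)$, and $\tilde R(z)$ increases to $\int R$ as $z\downarrow0$. Corollary~\ref{cor:bounds} gives
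$$
\sup_{z>0}\ \frac{2z-a}{(2z+a)(1-\tilde H(z))}\ \le\ 1+\int_0^\infty R(t)\,dt\ \le\ \frac1{1-K}.
$$
So the fitted cluster size bounds the causal one from above. The two agree if $a=0$.

\subsubsection*{Example with exponential decay}
Let $H(t)=ae^{-bt}$ with $0<a<b$. This is also the filter of a Cox process, so every delay is possible. Here $\Gamma_H(t)=(a/2)e^{-\kappa t}$ with $\kappa=b-a/2$. The norm of this Ornstein--Uhlenbeck covariance is
$$
\|g\|_*^2=\frac2a\Big(g(0)^2+\frac1{2\kappa}\int_0^\tau(g'+\kappa g)^2\Big).
$$
With $w=ay/2$, the inequality in \eqref{quad} becomes $|(\kappa+z)y-1|\le e^{-z\tau}|1+(\kappa-z)y|$. Solving it yields the exact range
$$
1+\tilde R(z)=\frac{1+\theta\,(z-b)/(z+b-a)}{1+\theta\,(z-b+a)/(z+b)},\qquad|\theta|\le e^{-z\tau}.
$$
The Cox explanation is $\theta=0$. The Hawkes explanation is $\theta=-1$, which every positive delay excludes. Positive values of $\theta$ describe inhibition that is masked by a fluctuating environment.

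\subsection{Interpretation of negative estimates}
In his order-book data, Kirchner (2017) finds negative excitement at the shortest lags and suspects an artifact of misspecification. Formula \eqref{intercept} holds with or without a delay, and it shows that $H_{ii}(0+)<0$ forces $R_{ii}(0+)<0$. At the population level, therefore, neither hidden covariates nor nonlinearity can create a negative diagonal value at lag zero. Events in the recorded stream must then inhibit their own type. The formula does not say whether the market or the recording procedure is responsible.

\section{Conclusion}
A nonparametric Hawkes fit has a precise causal meaning for every event system. It confines the response to $\cR_\tau$, and in the worst case the law of the data says no more. With a reaction delay, the shortest lags of the fit decide how large this set is. Two questions remain open. We have not determined $\cI_\tau(N)$ for a prescribed law at a fixed intensity, and we have not studied the sampling error of the estimated set.

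\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:limit}}\label{pf:limit}
Let $J$ be an interval of length $s$. The map $f\mapsto N(f)$ is bounded on $L^2(J)$. By \eqref{fri}, it is also bounded below, because the Volterra operator $f\mapsto1_J(\delta+R)^\dagger f$ is invertible on $L^2(J)$. Hence its range is closed, and $\lambda_s$ has the stated form with a unique $H_s$. For $f$ supported before $t$, we have $\E[\lambda(t)N(f)]=\int c(t-u)f(u)\,du$. So the normal equations are \eqref{wh}. The lower bound also shows that the operator on the left of \eqref{wh} has a bounded inverse.

The covariance matrix of $p$ consecutive count vectors is invertible for the same reason. By the ergodic theorem, the estimator converges as $T\to\infty$ to the coefficients of the projection of $N((0,\Delta])/\Delta$ on the constants and the $p$ preceding counts. We may replace $N((0,\Delta])/\Delta$ by $\Delta^{-1}\int_0^\Delta\lambda$, which tends to $\lambda(0)$ in $L^2$. Every element of $L^2(-s,0)$ is approximated by step functions on the bins as $\Delta\to0$. So the projections tend to $\lambda_s(0)$, and by the lower bound their kernels tend to $H_s$.\qed

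\subsection{Proof of Theorem~\ref{thm:bias}}\label{pf:bias}
Extend $H_s$ by zero and put $e_s:=\lambda-\lambda_s$. From \eqref{response} and $N(g)=M((\delta+R)^\dagger g)+\int g^\top\zeta$, we get
\begin{equation}\label{eM}
\E[e_s(t)M(f)]=-\int_{-\infty}^tB_s(t-u)Df(u)\,du,\qquad B_s:=H_s+H_s*R-R.
\end{equation}
If $f$ is supported in $(t-s,t)$, then $e_s(t)$ is centered and orthogonal to $N(f)=M(f)+\int f^\top(\lambda-\Lambda)$. Therefore
$$
B_s(t)D=\E[e_s(t)\lambda(0)^\top]\qquad\text{for almost all }t\in(0,s).
$$
As $s\to\infty$, $e_s(t)\to e(t)$ in $L^2$, uniformly in $t$ by stationarity. In particular, $e$ is mean-square continuous, and $B$ is continuous. For $t\ge0$, $e(t)$ is orthogonal to $\lambda_\infty(0)$, so that $\E[e(t)\lambda(0)^\top]=B(t)D$. Hence $B_s-B\to0$ in $L^\infty_{\rm loc}$. Define $H$ by $\delta-H:=(\delta-B)*(\delta+R)^{-1}$. Then \eqref{bias} holds, and $H_s-H=(B_s-B)*(\delta+R)^{-1}\to0$ in $L^\infty_{\rm loc}$.

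Now consider the innovations
$$
M_\infty(f):=N(f)-\int f^\top(\lambda_\infty-\Lambda)=M(f)+\int f^\top e.
$$
By the limit of \eqref{eM},
$$
2\,\E\Big[M(f)\int f^\top e\Big]=-2\iint_{u<t}f(t)^\top B(t-u)Df(u)\,du\,dt=-\E\Big(\int f^\top e\Big)^2.
$$
Thus $\E M_\infty(f)^2=\|f\|_D^2$. If $f$ is supported after $t$, then both $M(f)$ and $\int f^\top e$ are orthogonal to $\lambda_\infty(t)$. So the pair $(\lambda_\infty,M_\infty)$ satisfies \eqref{white}.

The construction of the response, inequality \eqref{fri} and the derivation of \eqref{bias} used only \eqref{white} and stationarity of second moments. We apply them to the new pair. It has the same $H_s$, and its error process is zero. Its response $R_\infty\in L^2$ therefore satisfies $(\delta-H)*(\delta+R_\infty)=\delta$, that is, $R_\infty=\Psi$. In particular, $\Psi$ lies in $L^2$ and satisfies \eqref{fri}.\qed

\subsection{Proof of Lemma~\ref{lem:kernel}}\label{pf:kernel}
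\emph{The signed weights.} Polynomials are dense in $L^2((1+x^2)\varphi(x)dx)$. Approximating the indicator of a short interval around $0$, we find a polynomial $p$ with $\int x^2p^2\varphi<\varepsilon\int p^2\varphi$. By dominated convergence, for small $\kappa>0$ the probability density
$$
q(x)\propto\Big(p\big((e^{\kappa x}-1)/\kappa\big)^2+\kappa\Big)\varphi(x)
$$
satisfies $\int x^2q<\varepsilon$. It is strictly positive. Since $e^{ux}\varphi(x)=e^{u^2/2}\varphi(x-u)$, it is a finite sum
$$
q(x)=\sum_jw_j\varphi(x-u_j),\qquad\sum_jw_j=1,\qquad\sum_jw_j(1+u_j^2)<\varepsilon,
$$
with distinct $u_j$ and nonzero real $w_j$.

Put $\bar q(x):=\sum_j|w_j|\varphi(x-u_j)$ and $\bar w:=\sum_j|w_j|\ge1$. As $x\to\pm\infty$, one term dominates each sum, so the positive continuous function $q/\bar q$ tends to $1$. Hence $q\ge\gamma\bar q$ for some $\gamma\in(0,1/\bar w]$. Define
$$
\chi(y):=\min\{1,(2-\nu^{-1/4}|y|)_+\},\qquad w_j(y):=\chi(y)w_j+(1-\chi(y))|w_j|/\bar w.
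$$
These weights sum to $1$ and satisfy $|w_j(y)|\le|w_j|$. The function $w_j(\cdot)$ is Lipschitz with constant $2\nu^{-1/4}|w_j|$, and
\begin{equation}\label{margin}
\sum_jw_j(y)\varphi(x-u_j)\ge\gamma\bar q(x)\qquad\text{for all }x,y\in\R.
\end{equation}

\emph{The kernels.} Let $m(u):=\nu e^{u/\sqrt\nu}$. We set
$$
P(y,\{x\}):=\sum_jw_j(y)\pi_{m(y+u_j)}(x),\qquad q_\mu(u):=\sum_jw_j(u-u_j)\varphi(u-u_j-\mu),
$$
and let $Q(\mu,\cdot)$ be the image of $q_\mu(u)du$ under $m$. Both have total mass $1$. The substitution $u=y+u_j$ gives \eqref{exact}.

\emph{Positivity.} Replacing $w_j(u-u_j)$ by $w_j(u)$ changes $q_\mu(u)$ by at most $2\nu^{-1/4}\max_j|u_j|\,\bar q(u-\mu)$. By \eqref{margin}, $q_\mu>0$ for all $\mu$ once $\nu$ is large.

For $|y|\ge2\nu^{1/4}$, all weights in $P$ are positive. For $|y|<2\nu^{1/4}$, put $t:=(x-m(y))/\sqrt\nu$. Then
$$
\frac{\pi_{m(y+u_j)}(x)}{\pi_{m(y)}(x)}=\exp\Big(tu_j-m(y)\big(e^{u_j/\sqrt\nu}-1-u_j/\sqrt\nu\big)\Big)=(1+o(1))\frac{\varphi(t-u_j)}{\varphi(t)}.
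$$
The term $o(1)$ does not depend on $x$, and it is uniform in these $y$ because $m(y)/\nu\to1$. So \eqref{margin} gives $P(y,\{x\})>0$ for all $x$ and $y$ once $\nu$ is large.

\emph{Accuracy.} Let $m^\circ(u):=(m(u)-\nu)/\sqrt\nu$. Then $m^\circ(u)\to u$, and $|m^\circ(u)|\le|u|e^{|u|}$ for $\nu\ge1$. Divided by $\nu$, the two expectations in \eqref{accurate} equal
$$
\E\sum_jw_j(y)\Big[\frac{m(y+u_j)}\nu+\big(m^\circ(y+u_j)-y\big)^2\Big]\quad\text{and}\quad\E\sum_jw_j(y)\big(m^\circ(y+u_j)-\mu\big)^2.
$$
By dominated convergence, both tend to $\sum_jw_j(1+u_j^2)<\varepsilon$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}
\emph{Step 1: proof of (a).} We show that an arbitrary kernel $R\in L^2$ satisfies \eqref{fri} if and only if $S:=(\delta-H)*(\delta+R)$ is contractive. This implies (a).

Assume \eqref{fri} and apply it to $g_s:=f-H_s^\dagger f$. As $s\to\infty$, we have $N(g_s)\to M_\infty(f)$ in $L^2$, so $\Var N(g_s)\to\|f\|_D^2$. Also $(\delta+R)^\dagger g_s\to S^\dagger f$ in $L^2_{\rm loc}$. Fatou's lemma gives $\|S^\dagger f\|_D\le\|f\|_D$.

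Conversely, let $S$ be contractive. By truncation, the inequality extends to all $L^2$-functions whose support is bounded above. Since $\delta+R=(\delta+\Psi)*S$ and $\Psi$ satisfies \eqref{fri},
$$
\|(\delta+R)^\dagger f\|_D^2\le\|(\delta+\Psi)^\dagger f\|_D^2\le\Var N(f).
$$

\emph{Step 2: one Gaussian sequence with many representations.} The set of limits in (ii) is closed. So it suffices to prove (ii) for $R$ in a fixed countable dense subset of $\cR_\tau$. For $n\ge2$, put $\Delta:=\tau/n$ and $\Delta':=\tau/(n-1)$ if $\tau>0$, and $\Delta=\Delta':=1/n$ if $\tau=0$. For $F\in L^2_{\rm loc}$, define
$$
F_\ell:=\int F(t)\,(1-|t/\Delta-\ell|)_+\,dt,\qquad\ell\in\mathbb Z.
$$
By the Cauchy--Schwarz inequality, $\sum_\ell|F_\ell|^2\le\Delta\|F\|_2^2$. For a sequence $(x_\ell)$, let $\mathrm{Int}(x_\ell)$ be the piecewise linear function with value $x_\ell/\Delta'$ at $\ell\Delta'$. Its squared $L^2$-norm is at most $\sum_\ell|x_\ell|^2/\Delta'$. These bounds and approximation by continuous functions show that
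\begin{equation}\label{interp}
\mathrm{Int}(F_\ell)\to F\quad\text{in }L^2_{\rm loc},\text{ and in $L^2$ if }F\in L^2.
\end{equation}

Let $(Y_k)$ be a centered stationary Gaussian sequence with the same autocovariances as the counts of $N$ in bins of size $\Delta$:
$$
\Cov(Y_\ell,Y_0)=\Delta(1_{\ell=0}D+c_\ell).
$$
Take $R$ from the dense subset and write $r_\ell$ for its coefficients $F_\ell$; they vanish for $\ell<0$. If a test function $f$ equals $x_k$ on bin $k$, then the average of $(\delta+R)^\dagger f$ over bin $k$ is $x_k+\sum_\ell r_\ell^\top x_{k+\ell}$. By Step~1 and Jensen's inequality,
$$
\Var\sum_kx_k^\top Y_k\ \ge\ \Var\sum_kx_k^\top\Big(W^0_k+\sum_{\ell\ge0}r_\ell W^0_{k-\ell}\Big),
$$
where the $W_k^0$ are independent $\mathcal N(0,\Delta D)$. The difference of the two autocovariance sequences is thus positive definite. So $Y$ has the law of this moving average plus an independent stationary Gaussian sequence.

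If $\tau>0$, then $r_\ell=0$ for $\ell<n$, and we set $\theta_n:=0$. If $\tau=0$, then $|r_0|=o(\sqrt\Delta)$. In that case a diagonal argument gives positive $\theta_n=o(\sqrt\Delta)$ such that $|r_0|=o(\theta_n)$ for each $R$ in the dense subset. Put $\sigma^2:=(1-\theta_n)\Delta$. For large $n$, we have $\sigma^2D\le\Delta(I+r_0)D(I+r_0)^\top$. So we can split
$$
W_k^0=(I+r_0)^{-1}W_k+W_k',\qquad W_k\sim\mathcal N(0,\sigma^2D),
$$
into independent i.i.d.\ Gaussian sequences. Collecting all terms that do not involve $W$, we obtain
\begin{equation}\label{rep}
Y_k=W_k+\mu_k,\qquad\mu_k=\sum_{\ell\ge1}r'_\ell W_{k-\ell}+\xi_k,\qquad r_\ell':=r_\ell(I+r_0)^{-1},
\end{equation}
where $\xi$ is stationary, Gaussian and independent of $W$. We start the sequence at an index from which \eqref{rep} holds for at least one fixed $R$. Neither $\sigma$ nor the law of $Y$ depends on $R$.

\emph{Step 3: the process $N_n$.} For each component $i$, apply Lemma~\ref{lem:kernel} with
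$$
\varepsilon=n^{-3},\qquad v=\Var(Y_{0,i})/(\sigma^2\Lambda_i),\qquad\nu=\nu_i:=\rho_n\Lambda_i\Delta'.
$$
Here $v\ge1$ by \eqref{rep}, and $\rho_n\ge1/\Delta$ is taken large enough for the lemma. Call the kernels $P_i$ and $Q_i$. Given $Y$, draw independent counts $X_{k,i}\sim P_i(Y_{k,i}/(\sigma\sqrt{\Lambda_i}),\cdot)$. Let $U$ be an independent uniform variable on $(0,\Delta')$. From now on, bin $k$ is $(U+(k-1)\Delta',U+k\Delta']$. Place $X_{k,i}$ independent uniform points of type $i$ in it.

This defines a stationary point process $N_n$ without reference to $R$. If the spectral measure of $N$ has no atoms, then the Gaussian sequence $Y$ is ergodic. Then so is its product with the i.i.d.\ randomizations, and so is $N_n$.

\emph{Step 4: an event system for each $R$.} Realize $Y$ as in \eqref{rep}, and abbreviate $Q_{k,i}:=Q_i(\mu_{k,i}/(\sigma\sqrt{\Lambda_i}),\cdot)$. Given $(W,\xi,X)$, draw independent variables $m_{k,i}$ from the laws proportional to $\pi_m(X_{k,i})Q_{k,i}(dm)$. Let $\cA_k$ be generated by $\xi$ and by $(W_l,X_l,m_l)_{l\le k}$.

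The vector $\mu_k$ is $\cA_{k-1}$-measurable, and $W_k$ is independent of $\cA_{k-1}$. By \eqref{exact}, given $\cA_{k-1}$, the pairs $(m_{k,i},X_{k,i})$ are independent over $i$, with laws $Q_{k,i}(dm)\pi_m(x)$.

Put $V_{k,i}:=Q_{k,i}((0,m_{k,i}])$. The vector $V_k$ is uniform on $(0,1)^d$, independent of $\cA_{k-1}$, and $\cA_k$-measurable. Hence $(V_l)_{l>k}$ is independent of $\cA_k$. Also, $m_k$ is a function of $(\mu_k,V_k)$. It follows that, given $\cA_{k-1}$ and the whole sequence $V$, the counts $X_{k,i}$ are independent Poisson with means $m_{k,i}$.

Let $\cG_t$ be generated by $U$, $\xi$, $V$, the points of $N_n$ up to time $t$, and the $W_k$ of all bins that have ended by time $t$. Given the information at the start of bin $k$, $N_n$ is a Poisson process on this bin. So its $(\cG_t)$-intensity is $\lambda_n=m_k/\Delta'$ on bin $k$. This process is left-continuous, square-integrable and jointly stationary with $N_n$. If $\tau>0$, then $\mu_k$ involves only those $W_l$ with $l\le k-n$. Their bins end at least $(n-1)\Delta'=\tau$ before bin $k$ begins. We have thus built an event system with delay $\tau$. Its response $R_n$ belongs to $\cI_\tau(N_n)$.

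With $\nu:=(\nu_i)_i$ and $\beta:=\sqrt{\rho_n\Delta'}/\sigma$, the bounds \eqref{accurate} give
\begin{equation}\label{close}
\|X_k-\nu-\beta Y_k\|_{L^2}+\|m_k-\nu-\beta\mu_k\|_{L^2}=O\big(\sqrt{\varepsilon\rho_n\Delta}\big).
\end{equation}

\emph{Step 5: proof of (i).} By \eqref{close}, $\Lambda_n/\rho_n=\E X_0/(\rho_n\Delta')\to\Lambda$. The times $t$ and $0$ lie $\ell$ bins apart with probability $(1-|t/\Delta'-\ell|)_+$. So the covariance density $c^{(n)}$ of $N_n$ is piecewise linear, and by \eqref{close}
\begin{align*}
\frac{c^{(n)}(\ell\Delta')}{\rho_n}&=\frac{\Cov(X_\ell,X_0)-1_{\ell=0}\diag(\E X_0)}{\rho_n\Delta'^2}\\
&=\frac{c_\ell+1_{\ell=0}\,\theta_nD}{(1-\theta_n)\Delta'}+O(\sqrt\varepsilon/\Delta),
\end{align*}
uniformly in $\ell$. We have $\sqrt\varepsilon/\Delta\to0$ and $\theta_n^2/\Delta\to0$. By \eqref{interp}, $c^{(n)}/\rho_n\to c$ in $L^2_{\rm loc}$. Divide equation \eqref{wh} for $N_n$ by $\rho_n$. Its operator converges in norm to the invertible operator for $N$, and its right-hand side converges in $L^2(0,s)$. Hence the solutions converge.

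\emph{Step 6: proof of (ii).} The vectors $Z_k:=X_k-m_k$ are martingale differences. They have covariance $\Delta'\diag(\Lambda_n)$ and are orthogonal to $\xi$. Let $\sum_{\ell\ge1}g_\ell Z_{-\ell}$ be the projection of $m_0$ on their closed span. The positions of the points within the bins are uniform and independent of $(X,m)$. Averaging \eqref{response} over these positions and over $U$ gives $R_n=\mathrm{Int}(g_\ell)$, with $g_\ell:=0$ for $\ell\le0$.

Let $L:=n^2$. By \eqref{rep},
\begin{multline*}
m_0-\nu-\beta\xi_0-\sum_{\ell=1}^Lr'_\ell Z_{-\ell}\\
=(m_0-\nu-\beta\mu_0)+\sum_{\ell=1}^Lr'_\ell(\beta W_{-\ell}-Z_{-\ell})+\beta\sum_{\ell>L}r'_\ell W_{-\ell}.
\end{multline*}
By \eqref{close}, $\|\beta W_k-Z_k\|_{L^2}=O(\sqrt{\varepsilon\rho_n\Delta})$. Also $\sum_{\ell\le L}|r'_\ell|=O(\sqrt{L\Delta})$. We project the identity on the span of the $Z_k$ and use Bessel's inequality:
$$
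\frac1\Delta\sum_{\ell\ge1}\big|g_\ell-1_{\ell\le L}\,r'_\ell\big|^2=O\Big(\frac\varepsilon\Delta+\varepsilon L+\int_{L\Delta}^\infty|R|^2\Big)\longrightarrow0.
$$
Finally, $|r_0|^2/\Delta\to0$ and $\sum_{\ell>L}|r_\ell|^2/\Delta\to0$. So $R_n-\mathrm{Int}(r_\ell)\to0$ in $L^2$, and \eqref{interp} yields $R_n\to R$.

\emph{Step 7: proof of (iii).} Any $R_n\in\cI_\tau(N_n)$ vanishes on $(0,\tau)$ and satisfies \eqref{fri} for $N_n$. Divide this inequality by $\rho_n$. By Step~5, its right-hand side tends to $\Var N(f)$, and $\diag(\Lambda_n)/\rho_n\to D$. For fixed $f$, the map $R\mapsto R^\dagger f$ is bounded and linear on $L^2$. By weak lower semicontinuity of the norm, every weak limit satisfies \eqref{fri} for $N$. By Step~1, it lies in $\cR_\tau$.\qed

\subsection{Proofs of the corollaries}\label{pf:cor}
\emph{Proof of Corollary~\ref{cor:krein}.} The relations
$$
\delta-B=(\delta-H)*(\delta+R)=(\delta-\Gamma)*(\delta+\Gamma)^{-1}
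$$
are one-to-one correspondences between kernels $R$, $B$ and $\Gamma=\sum_{n\ge1}(B/2)^{*n}$. They are causal. So on $(0,\tau)$, the conditions $R=0$, $B=H$ and $\Gamma=\Gamma_H$ are equivalent.

Contractivity of $\delta-B$ is equivalent to contractivity of the compression of $(\delta-B)^\dagger$ to $L^2(J)$ for every bounded interval $J$. On $L^2(J)$, the substitution $f=g+\Gamma^\dagger g$ is bijective and gives $f-B^\dagger f=g-\Gamma^\dagger g$. Hence contractivity means that $\int g^\top D\,\Gamma^\dagger g\ge0$ for all test functions $g$. This says that $\Gamma D$ is positive definite as a distribution. Since $\Gamma=\Gamma_H$ is bounded near $0$, the Bochner--Schwartz theorem shows that $\Gamma D$ is the Fourier transform of a finite measure. So $\Gamma$ has a continuous version.

It remains to check that every admissible $\Gamma$ gives $R\in L^2$. Contractivity implies
\begin{equation}\label{bessel}
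\|B^\dagger f\|_D^2\le2\int f^\top D\,B^\dagger f.
\end{equation}
Take $f=x\,\epsilon^{-1}1_{(0,\epsilon)}$ with $x\in\R^d$, and let $\epsilon\downarrow0$. The right-hand side stays bounded because $B$ is bounded near $0$. Thus $B\in L^2$. Contractivity, applied to the reflected rows of $\Psi$, gives $\Psi*(\delta-B)\in L^2$. Hence $R=\Psi*(\delta-B)-B\in L^2$.\qed

\medskip
\emph{Proof of Corollary~\ref{cor:smooth}.} The function $S:=(1-\tilde H)(1+\tilde R)$ is continuous on the closed right half-plane and tends to $1$ at infinity. Since $\Psi$ satisfies \eqref{fri}, we have on the imaginary axis
$$
\frac\Lambda{2\pi}\big(|1+\tilde\Psi|^2-|1+\tilde R|^2\big)\,d\omega\le F_\zeta(d\omega).
$$
Multiplication by the bounded function $|1-\tilde H|^2$ gives $(1-|S|^2)\,d\omega\le\mathrm{const}\cdot F_\zeta(d\omega)$.

Let $\Gamma$ correspond to $R$. Then $\tilde\Gamma=(1-S)/(1+S)$, and $\pi^{-1}\mathrm{Re}\,\tilde\Gamma$ is the Poisson integral of the spectral measure of $\Gamma$. For large $|\omega|$, $\tilde\Gamma$ is continuous up to the axis. There this measure has the density $\pi^{-1}(1-|S|^2)/|1+S|^2$. So it has an exponential moment and is determined by its moments. Any other positive definite extension agrees with $\Gamma$ near $0$. Its spectral measure has the same moments, so the extension equals $\Gamma$.\qed

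\medskip
\emph{Proof of Corollary~\ref{cor:bounds}.} We use Theorem~1 of Sarason (1967) in its half-plane form. Let $\mathcal K\subset L^2(0,\infty)$ be a closed subspace that is invariant under left shifts, and let $C$ be a contraction on $\mathcal K$ that commutes with them. Then there is an analytic function $S$ on the right half-plane, with $|S|\le1$, such that $C$ is the restriction of $T_S^*$. Here $T_S$ multiplies Laplace transforms by $S$.

Take $\mathcal K:=L^2(0,\tau)+\mathbb Ce_z$. For real $w$, define a bounded operator on $\mathcal K$ by
$$
X_w(f+ve_z):=\Gamma_H^\dagger f+vwe_z,
$$
with all functions restricted to $(0,\infty)$. It commutes with left shifts and with complex conjugation. For real $f\in L^2(0,\tau)$,
$$
2\langle f+e_z,X_w(f+e_z)\rangle=\iint f(t)\Gamma_H(|t-u|)f(u)\,du\,dt+2\int f\,(\Gamma_H*e_z+we_z)+\frac wz.
$$
So the inequality in \eqref{quad} says exactly that $X_w+X_w^*\ge0$.

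Let $R\in\cR_\tau$ correspond to $\Gamma$, and put $w:=\tilde\Gamma(z)$. Then $X_w$ is the restriction of $\Gamma^\dagger$, so the inequality holds. Formula \eqref{param} gives the value in \eqref{quad}.

Conversely, suppose that $X_w+X_w^*\ge0$. Then $C:=(1-X_w)(1+X_w)^{-1}$ is a contraction. It equals $(\delta-H)^\dagger$ on $L^2(0,\tau)$, and it multiplies $e_z$ by $(1-w)/(1+w)$. Take $S$ from Sarason's theorem. By averaging $T_S$ with its complex conjugate, we may assume that it preserves real functions. Then $S(z)=(1-w)/(1+w)$, and $T_Sg=g-H*g$ on $(0,\tau)$ for all $g$.

For $g_\epsilon:=\epsilon^{-1}1_{(0,\epsilon)}$, the functions $g_\epsilon-T_Sg_\epsilon$ are bounded in $L^2$ as $\epsilon\downarrow0$, by the argument in \eqref{bessel}. A weak limit point $B$ satisfies $\tilde B=1-S$ and $B=H$ on $(0,\tau)$. So $\delta-B$ is contractive. The kernel $R:=\Psi*(\delta-B)-B$ therefore lies in $\cR_\tau$ and has the required value at $z$.

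Finally, $g:=\Gamma_H*e_z+we_z$ has $g(0)=w$, and $\Gamma_H(0)=a/2$. If $w$ satisfies \eqref{quad}, then $w\ge0$ and $w^2\le\Gamma_H(0)\|g\|_*^2\le aw/(2z)$.\qed

\end{document}
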